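\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\Rel}{\textsc{Rel}}
\newcommand{\Move}{\textsc{Move}}
\newcommand{\Mis}{\textsc{Mis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}

\title{Tight Regret Bounds for Oracle-Efficient\\ Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

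\begin{abstract}
We study contextual bandits with i.i.d.\ contexts and adversarial costs, where the policy class $\Pi$ is accessed through an offline optimization oracle. For $K$ actions, $T$ rounds and $L=\log|\Pi|$, we give an oracle-efficient algorithm that uses samples from the context distribution and has regret $O\big(\sqrt{KTL\log(e+T/(KL))}\big)$ against an adaptive adversary. We prove a matching lower bound for all algorithms that make polynomially many oracle calls, for $K\ge3$ and $\log^2T\lesssim L\lesssim T/K$. Thus the information-theoretic rate $\sqrt{KTL}$ cannot be attained efficiently, which answers a question of Banihashem et al.\ (NeurIPS 2023). With no access to the context distribution, we obtain regret $O(\sqrt{KTL}\log T)$ against an oblivious adversary. Banihashem and Hajiaghayi (2026) needed sampling access for this bound, and the best rate known without it was $T^{2/3}$.
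\end{abstract}

\section{Introduction}

The \emph{contextual bandits problem} models repeated decisions that are made with side information and evaluated with partial feedback. In each of $T$ rounds a learner sees a context, picks one of $K$ actions, and learns the cost of that action only. Its \emph{regret} compares its total cost with that of the best policy in a class $\Pi$ of maps from contexts to actions. Write $L=\log|\Pi|$. The \textsc{Exp}4 algorithm \citep{auer02} has regret $O(\sqrt{KTL})$ even for adversarial costs, but it stores a weight for every policy.

\emph{Oracle-efficient} algorithms avoid this enumeration by calling an Empirical Risk Minimization (ERM) oracle for $\Pi$. For stochastic costs, \citet{lz07} obtained a $T^{2/3}$ rate in this way, and \citet{dudik11} and \citet{agarwal14} obtained $\sqrt T$ rates. If the contexts as well as the costs are adversarial, an oracle is not enough \citep{hk16}.

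The intermediate case has i.i.d.\ contexts and adversarial costs. Assuming that the learner can sample contexts, \citet{rs16} proved a $T^{3/4}$ bound, and \citet{slks16} lowered it to $O((KT)^{2/3}L^{1/3})$. \citet{bhss23} reached $O(T^{2/3}(KL)^{1/3})$. They asked whether an efficient algorithm can attain the optimal regret, and whether the sampling assumption can be dropped. Both questions saw progress in 2026. \citet{bh26} proved the bound $O(\sqrt{KTL}\log(KT))$ for an oblivious adversary, still with sampling access. \citet{buz26} removed sampling access, with regret $\widetilde O((KT)^{2/3}L^{1/3})$.

\subsection{Our contribution and techniques}

We answer the first question in the negative and determine the rate that efficient algorithms can attain. We answer the second in the affirmative, at a near-optimal rate, for oblivious adversaries. The formal statements are Theorems~\ref{thm:sampling}, \ref{thm:lower} and~\ref{thm:nosampling}.

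\begin{theorem}[Informal]\label{thm:informal}
Let $\ell=\log(e+T/(KL))$.
\begin{enumerate}
\item[(a)] With sampling access, an oracle-efficient algorithm has expected regret $O(\sqrt{KTL\ell})$ against an adaptive adversary.
\item[(b)] If $K\ge3$ and $\log^2T\lesssim L\lesssim T/K$, every algorithm with polynomially many oracle calls has worst-case expected regret $\Omega(\sqrt{KTL\ell})$. This holds even for a known context distribution and an oblivious adversary.
\item[(c)] Without sampling access, an oracle-efficient algorithm has expected regret $O(\sqrt{KTL}\log T)$ against an oblivious adversary.
\end{enumerate}
\end{theorem}

\begin{center}
\begin{tabular}{llll}
\toprule
 & Sampling access & Adversary & Regret\\
\midrule
\citet{bhss23} & yes & adaptive & $O(T^{2/3}(KL)^{1/3})$\\
\citet{bh26} & yes & oblivious & $O(\sqrt{KTL}\log(KT))$\\
Parts (a) and (b) & yes & adaptive & $\Theta(\sqrt{KTL\ell})$\\
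\midrule
\citet{buz26} & no & adaptive & $\widetilde O((KT)^{2/3}L^{1/3})$\\
Part (c) & no & oblivious & $O(\sqrt{KTL}\log T)$\\
\bottomrule
\end{tabular}
\end{center}

Our algorithms, like that of \citet{bh26}, make polynomially many oracle calls per round, whereas the two $T^{2/3}$ algorithms in the table make $O(K)$.

The upper bounds build on \citet{bh26}. From that paper we take sparse perturbations whose scales are tuned against a logarithmic barrier, and their analysis through mutual information and log-concavity (Lemma~\ref{lem:prior}). Retuning their parameters appears to give $O(\sqrt{KTL\log(KT)})$ in their setting. Beyond such a retuning, part (a) handles adaptive adversaries and identifies the correct logarithm. Parts (b) and (c) need new ideas.

For (b), we plant one good policy and cover it with $\Theta(\ell)$ layers of decoys, each closer to the planted policy than the last. The decoys of one layer answer all oracle queries until the learner has paid for about $L$ bits of information. The payment uncovers only the next layer, so it has to be made $\Theta(\ell)$ times.

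For (c), we perturb on past contexts. The obstacle is that the importance weights depend on these contexts, so stability on them need not carry over to a fresh context. We make all importance weights a function of a short list of policies, sampled at regular intervals, and apply a compression argument. These weights can be out of date. We therefore update the perturbation lazily, so that each update lowers the relaxation by enough to pay for the resulting error.

\subsection{Related work}

\textbf{Contextual bandits.} The minimax regret with $N$ experts is $\Theta(\sqrt{KT\log(N/K)})$ \citep{cim25}. Within one phase, our hard instance uses a safe action and pairs of risky actions, in the spirit of the lower bounds for that problem. We also use sparse approximations of policy mixtures \citep{dudik11} and implicit exploration \citep{neu15}. Negative regret terms tied to inverse probabilities appear in \citet{agarwal17}.

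\textbf{Oracle-efficient online learning.} \citet{wss24} use the contexts of earlier epochs in place of samples, and we adopt such a schedule. Their bandit bound scales as $T^{4/5}$. \citet{buz26} obtain near-optimal regret under full feedback by transferring stability from observed to fresh contexts. Their bandit algorithm explores uniformly, which keeps the importance weights fixed. The oracle lower bound of \citet{hk16} does not cover i.i.d.\ contexts.

\section{Preliminaries}

\subsection{Notation and problem setup}

Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $(y)^+=\max\{y,0\}$. In round $t$ the learner sees $x_t\sim\mD$, drawn independently of the past. It chooses a distribution $q_t$ on $[K]$, draws an action from it, and observes that action's entry of a cost vector $c_t\in[0,1]^K$. An \emph{adaptive} adversary picks $c_t$ knowing the past, $x_t$ and $q_t$. An \emph{oblivious} adversary fixes before play, for each $t$, a function that maps $x_t$ to $c_t$. The regret is
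\[
\Reg=\sum_{t=1}^T\ip{q_t}{c_t}-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t)).
\]
The learner knows a number $L\ge\max\{1,\log|\Pi|\}$. Its only access to $\Pi$ is a \emph{value-of-ERM} oracle, which maps a list of contexts $y_i$ and vectors $f_i\in\mathbb R^K$ to $\min_\pi\sum_if_i(\pi(y_i))$. It has \emph{sampling access} if it can draw extra samples from $\mD$. It is \emph{oracle-efficient} if the number of oracle calls, random draws and exact real operations is polynomial in $T,K,L$. Throughout,
\[
\ell=\log\Big(e+\frac T{KL}\Big),\qquad \eps=\sqrt{\frac{KL}T},\qquad \gamma=\frac\eps K,\qquad\text{so that}\quad \eps T=\frac L\gamma=\sqrt{KTL}.
\]
The constants in $O(\cdot)$ are absolute.

\subsection{Relaxation based algorithms and standard tools}

A relaxation \citep{rss12,rs16} is a potential whose final value dominates minus the cost of the best policy. It is admissible if its expected decrease in each round covers the learner's cost, and then its initial value bounds the regret. Ours is admissible up to error terms that we bound separately. We use the following standard facts.

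\begin{enumerate}
\item[(F1)] If $Y_k\in[0,1]$ are adapted with conditional means $\mu_k$, then $\E e^{\sum_k(Y_k-2\mu_k)}\le1$ and $\E e^{\sum_k(\mu_k/2-Y_k)}\le1$. If each of $M$ random variables $Y$ satisfies $\E e^Y\le1$, their maximum has mean at most $\log M$.
\item[(F2)] $\E_PY\le\KL(P\|Q)+\log\E_Qe^Y$. On a finite set, $\KL(P\|Q)\ge\sum_u(\sqrt{P(u)}-\sqrt{Q(u)})^2$.
\item[(F3)] Integrating out some variables of a log-concave function leaves a log-concave function \citep{prekopa73}.
\item[(F4)] Half-spaces cut out at most $(M+1)^{D+1}$ subsets of $M$ points in $\mathbb R^D$ (Sauer--Shelah).
\end{enumerate}

\section{Contextual Bandits Algorithm}\label{sec:algo}

Assume $\eps\le1$, since otherwise our upper bounds are trivial. The algorithm receives a \emph{reservoir} $X_1,\dots,X_m$ of $m\ge T$ i.i.d.\ contexts from $\mD$, independent of $x_{1:T}$. It also receives a parameter $n\in[L,m]$, and we put $\rho=n/m$.

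\textbf{Cost estimates.} A \emph{floor} is a nonnegative vector in $\mathbb R^K$ with sum at most one, or a function $w(x,\cdot)$ that assigns such a vector to each context. Given the floor $w_t$ of round $t$, a fresh uniform random variable makes action $a$ the \emph{probe} with probability $w_t(a)$. With the remaining probability there is no probe. A probe $a$ is played, and a second fresh uniform variable then sets
\begin{equation}\label{eq:est}
\hat c_t=\frac{\mathbf e_a}{w_t(a)+\gamma}\qquad\text{with probability }c_t(a).
\end{equation}
In all other cases $\hat c_t=\mathbf 0$. This combines the rounding of \citet{slks16} with implicit exploration. The \emph{score} of a policy is $S_t(\pi)=-\sum_{u\le t}\hat c_u(\pi(x_u))$.

\textbf{Relaxation function.} Each pair $(i,a)\in[m]\times[K]$ carries two \emph{atoms}: a smoothing atom $(i,a,\mathrm s)$ and a bonus atom $(i,a,\mathrm b)$. Atom $j$ has a scale $\sigma_j\in\{\gamma^{-1}e^{-k\gamma}:k=0,1,\dots\}$. Draw independently $B_j\sim\mathrm{Bernoulli}(\rho)$ and $Z_j$, where $Z_j$ is uniform on $[-1,1]$ for smoothing atoms and on $[0,1]$ for bonus atoms. For a score $S$, set $\xi_j=\sigma_jB_jZ_j$ and
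\begin{equation}\label{eq:rel}
V(\pi)=S(\pi)+\sum_{j=(i,a,\cdot)}\xi_j\ind{\pi(X_i)=a},\qquad
\Rel(S,\sigma)=\E_V\max_\pi V(\pi)+5\rho\sum_j\log\frac1{\gamma\sigma_j}.
\end{equation}
Here $\E_V$ and $\P_V$ average over the atoms only. The \emph{leader} $W$ is the maximizer of $V$. Ties are broken lexicographically by $(\pi(X_1),\dots,\pi(X_m))$ and then by a fixed order. Define
\[
\gap_V(x)=V(W)-\max\{V(\pi):\pi(x)\ne W(x)\}\in[0,\infty].
\]

\textbf{Lazy balancing.} For $j=(i,a,\cdot)$ let $\alpha_j=\E_V[Z_j\ind{W(X_i)=a}\mid B_j=1]$. The scales are \emph{balanced} if every atom satisfies
\begin{equation}\label{eq:bal}
\sigma_j\alpha_j\le9,\qquad\text{and}\qquad \sigma_j\alpha_j\ge1\ \text{ unless }\sigma_j=1/\gamma.
\end{equation}
The initial scales $\sigma^0$ lie in $[K,2K]$. To \emph{rebalance}, estimate every $\sigma_j\alpha_j$ to within $1$ by sampling. If some estimate exceeds $8$, multiply one such scale by $e^{-\gamma}$. Otherwise, if some estimate is below $2$ and its scale is below $1/\gamma$, multiply one such scale by $e^\gamma$. Repeat with new estimates until no step applies. Let $\Move$ be $\gamma$ times the number of steps in the whole run. This is the total distance travelled by the numbers $\log\sigma_j$.

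\textbf{Randomized strategy.} In round $t$, the variables $V$ and $W$ refer to the score $S_{t-1}$ and the rebalanced scales $\sigma^t$. Let $p_t(x,a)=\P_V[W(x)=a]$. After seeing $x_t$, we draw $T$ copies of $V$ and find, for each, the action of some maximizer at $x_t$. Let $\hat p_t$ be the empirical distribution of these actions. When there is no probe, we play proportionally to $(\hat p_t-w_t)^+$. Since $\sum_a(\hat p_t(a)-w_t(a))^+\ge1-\sum_aw_t(a)$, the overall distribution satisfies
\begin{equation}\label{eq:q}
q_t(a)\le\max\{w_t(a),\hat p_t(a)\}.
\end{equation}

\textbf{Choice of the floor.} With sampling access we use the \emph{direct floor} $w_t=\hat p_t$. Without it we use the \emph{snapshot floor}, which has an integer parameter $\tau\in[T]$. Let $H=\lceil12\log T\rceil$. In rounds $1,\tau+1,2\tau+1,\dots$ we draw a fresh $V$ and store a \emph{snapshot}, namely a policy that agrees with its leader on the reservoir. For each power of two $z\in[\gamma,1]$, the \emph{$z$-window} consists of the latest $H/z$ snapshots, or all of them if there are fewer. Call $z$ \emph{on} at $(x,a)$ if at least $H$ snapshots in the $z$-window play $a$ at $x$. Put
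\[
w'_t(x,a)=\tfrac1{576}\max\big(\{0\}\cup\{z:z\text{ is on at }(x,a)\}\big).
\]
Let $w_t(x,\cdot)=w'_t(x,\cdot)$ if this vector has sum at most one, and $w_t(x,\cdot)=\mathbf0$ otherwise. Round $t$ uses $w_t(x_t,\cdot)$.

\begin{algorithm}[ht]
\For{$t=1,\dots,T$}{
Rebalance the scales for the score $S_{t-1}$\;
If the snapshot floor is used and $\tau$ divides $t-1$, store a snapshot\;
Observe $x_t$, and compute $\hat p_t$ and the floor at $x_t$\;
Play the probe if there is one, and otherwise play proportionally to $(\hat p_t-w_t)^+$\;
Form $\hat c_t$ by \eqref{eq:est}\;}
\caption{Lazily balanced relaxation}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:effic}
We have $\Rel(0,\sigma^0)=O(nK\ell)$, and $\Rel(S,\sigma)\ge\max_\pi S(\pi)$ always. If all estimates are accurate to within $1$, then each step lowers $\Rel$ by at least $\rho\gamma$, and rebalancing ends with balanced scales. Algorithm~\ref{alg} can be run with a value-of-ERM oracle and resources polynomial in $m,K,L$, so that all estimates are accurate with probability at least $1-1/T$.
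\end{lemma}

The proof is in Appendix~\ref{app:effic}. From now on we analyze the run in which any inaccurate estimate is replaced by the exact value. This changes the expected regret by at most $2$. A value oracle determines a snapshot one context at a time, so the identity of a snapshot may depend on later contexts. The analysis allows for this.

\section{Analysis}

The analysis has three steps. We bound the regret by errors at fresh contexts, transfer these errors to the reservoir, and bound them there. For a floor $w$ define
\begin{align*}
\phi_{V,w}(x)&=\max\big\{\ind{\gap_V(x)<b},\ \gamma b\big\}\in[0,1],\qquad\text{where }b=\frac1{w(x,W(x))+\gamma},\\
\err_t(x,w)&=\sum_a\big(w(x,a)-p_t(x,a)\big)^++\E_V\phi_{V,w}(x)\in[0,2].
\end{align*}
If the maximizers of $V$ disagree at $x$, then $\phi_{V,w}(x)=1$. Hence $\phi$ does not depend on the tie-breaking rule.

\begin{theorem}\label{thm:admis}
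For either floor and any adaptive adversary,
\[
\E\,\Reg\le O(nK\ell+\eps T)+5\,\E\sum_{t=1}^T\err_t(x_t,w_t)-\rho\,\E\,\Move.
\]
\end{theorem}

The \emph{mismatch} between a floor and $p_t$ on the reservoir is
\[
\Mis_t(w)=\frac1m\sum_{i,a}\Big[\big(w-\tfrac12p_t\big)^++p_t\ind{p_t>10^6(w+\gamma)}\Big](X_i,a).
\]

\begin{theorem}\label{thm:transfer}
Fix $t$ and let $w$ be any random floor function. Suppose that $(S_{t-1},w)$ always lies in a random family of at most $e^d$ pairs, and that this family is independent of the reservoir. Then
\[
\E\,\E_{x\sim\mD}\,\err_t(x,w)=O\Big(\E\,\Mis_t(w)+\frac Ln+\eps+\frac{d+nK\ell}m\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:track}
For the snapshot floor with $m=T$,
\[
\E\sum_{t=1}^T\Mis_t(w_t)=O\Big(\frac{H\tau}m\,\E\,\Move+KH\tau\log T+\frac{TL}n+\eps T\Big).
\]
\end{theorem}

When $n$ is a large multiple of $H\tau$, the negative term of Theorem~\ref{thm:admis} absorbs the first term here. This leads to our two upper bounds, which are derived in Appendices~\ref{app:sampling} and~\ref{app:nosampling}.

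\begin{theorem}\label{thm:sampling}
With sampling access, there is an oracle-efficient algorithm that satisfies
\[
\E\,\Reg=O\Big(\sqrt{KTL\log\big(e+T/(KL)\big)}\Big)
\]
against every adaptive adversary.
\end{theorem}

\begin{theorem}\label{thm:nosampling}
There is an oracle-efficient algorithm that has no knowledge of $\mD$ and no sampling access, and satisfies $\E\,\Reg=O(\sqrt{KTL}\log(2T))$ against every oblivious adversary.
\end{theorem}

The next lemma isolates the part of the argument that adapts \citet{bh26}. It is proved in Appendix~\ref{app:prior}.

\begin{lemma}\label{lem:prior}
Fix the reservoir, a score and balanced scales. There are numbers $I_j\ge0$ with $\sum_jI_j\le mL/n$ such that the following hold for each atom $j=(i,a,\cdot)$, where $p=\P_V[W(X_i)=a]$.
\begin{enumerate}
\item[(a)] $1/\sigma_j\le2p+2I_j+\gamma$.
\item[(b)] If $j$ is a bonus atom, then $p\le18/\sigma_j$.
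\item[(c)] If $j$ is a smoothing atom, $b>0$ and $bp\le10^6$, then
\[
\P_V[B_j=0,\ W(X_i)=a,\ \gap_V(X_i)<b]=O(I_j+\gamma).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:admis}}

Fix a round, write $p=p_t(x_t,\cdot)$ and $b_a=1/(w_t(a)+\gamma)$, and condition on everything up to the draw of the probe, including $c_t$.

If $w_t(a)>0$, then $e^{\gamma b_a}\le1/(1-\gamma b_a)=1+\gamma/w_t(a)$. Therefore $\E e^{\gamma\hat c_t(a)}\le1+\gamma c_t(a)\le e^{\gamma c_t(a)}$ for every $a$. Multiplying over rounds and using (F1) gives $\E\max_\pi\sum_t(\hat c_t-c_t)(\pi(x_t))\le L/\gamma$. With Lemma~\ref{lem:effic}, this yields the final step condition
\begin{equation}\label{eq:final}
-\E\min_\pi\sum_tc_t(\pi(x_t))\le\E\,\Rel(S_T,\sigma^T)+\eps T.
\end{equation}

With probability $w_t(a)c_t(a)$, the policies that play $a$ at $x_t$ lose $b_a$ from their scores. This never raises $\max V$, and it lowers $\max V$ by $b_a$ if $W(x_t)=a$ and $\gap_V(x_t)\ge b_a$. Since $w_t(a)b_a=1-\gamma b_a$,
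\[
\E\,\Rel(S_t,\sigma^t)-\Rel(S_{t-1},\sigma^t)\le-\E_V\big[c_t(W(x_t))(1-\phi_{V,w_t}(x_t))\big]\le-\ip p{c_t}+\E_V\phi_{V,w_t}(x_t).
\]
By \eqref{eq:q}, $\ip{q_t}{c_t}\le\ip p{c_t}+\sum_a(w_t(a)-p(a))^++2\|\hat p_t-p\|_1$. So the learner's cost plus the expected change of $\Rel$ is at most $\err_t(x_t,w_t)+2\|\hat p_t-p\|_1$.

Each action sampled for $\hat p_t$ is the leader's action unless the gap is zero. Averaging over these samples gives
\begin{equation}\label{eq:phat}
\E\|\hat p_t-p\|_1\le\sqrt{K/T}+2\,\P_V[\gap_V(x_t)=0].
\end{equation}
The first term is at most $\eps$, and the probability is at most $\err_t(x_t,w)$ for every floor $w$. Finally, rebalancing lowers $\Rel$ by at least $\rho\,\Move$ in total. Summing over rounds and using \eqref{eq:final} and the bound on $\Rel(0,\sigma^0)$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

We treat the two terms of $\err_t$ separately. For the term $\E_V\phi$ we combine sample compression \citep{lw86} with a PAC-Bayes change of measure \citep{mca99}.

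Let $\nu$ be the law of $(B,\xi)$ under $\sigma^t$, and let $\nu_0$ be its law when all scales equal $1/\gamma$. Lemma~\ref{lem:prior}(a) gives $\sum_j1/\sigma_j^t\le8m$. Hence
\[
\KL(\nu\|\nu_0)=\rho\sum_j\log\frac1{\gamma\sigma^t_j}\le\rho\sum_j\Big(\log\frac1\eps+\frac K{\sigma_j^t}\Big)=O(nK\ell).
\]
Condition on the family. Fix one of its members and a value of $(B,\xi)$, and let $A$ be the set of indices $i$ that carry an atom with $B_j=1$. The resulting function $\phi$ depends on the reservoir only through $(X_i)_{i\in A}$. By (F1),
\[
Y=\tfrac12(m-|A|)\,\E_{x\sim\mD}\phi(x)-\sum_{i\notin A}\phi(X_i)
\]
satisfies $\E e^Y\le1$, where the expectation is over the reservoir. Jensen's inequality gives $\E\log\sum\E_{\nu_0}e^Y\le d$, with the sum taken over the family. Now apply (F2) to the actual member and the actual $\nu$. As $\E_\nu|A|\le2nK$, we get
\[
\frac m2\,\E\,\E_V\E_{x\sim\mD}\phi_{V,w}(x)\le\E\,\E_V\sum_{i\notin A}\phi_{V,w}(X_i)+d+O(nK\ell).
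\]
Split the $i$th summand according to the action $a=W(X_i)$, and write $p=p_t(X_i,a)$ and $b=1/(w(X_i,a)+\gamma)$. If $bp>10^6$, its contribution is at most $p$, which is counted in $\Mis_t(w)$. Otherwise Lemma~\ref{lem:prior}(c) bounds its contribution by $\gamma bp+O(I_j+\gamma)=O(I_j+\gamma)$, where $j=(i,a,\mathrm s)$. So the first term on the right is $m\cdot O(\E\,\Mis_t(w)+L/n+\eps)$.

For the other term of $\err_t$, let $\bar p$ be the empirical mixture of $k=\lceil1/\gamma\rceil$ fresh leaders, and put $\psi(x)=\sum_a(w-\bar p)^+(x,a)\in[0,1]$. By convexity, the average of $\psi(x)$ over these leaders is at least $\sum_a(w-p_t)^+(x,a)$. Given the family, $\psi$ lies in a fixed set of at most $e^{d+kL}$ functions. Thus (F1) gives
\[
\frac m2\,\E\,\E_{x\sim\mD}\psi(x)\le\E\sum_i\psi(X_i)+d+kL.
\]
At each $(X_i,a)$ we have $(w-\bar p)^+\le(w-p_t/2)^++(p_t-\bar p)^2/(2p_t)$, where the last term is read as zero if $p_t=0$. That term has mean at most $\gamma/2$. Since $kL\le2\eps m$, the theorem follows. \qed

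\subsection{Proof of Theorem~\ref{thm:track}}

If $w'_t(X_i,\cdot)$ has sum above one, then $X_i$ contributes at least $1/2$ to $m\Mis_t(w'_t)$ and at most $1$ to $m\Mis_t(w_t)$. So $\Mis_t(w_t)\le2\Mis_t(w'_t)$.

Consider a pair $(i,a)$ and an interval of snapshots. Let $Y$ count the snapshots that play $a$ at $X_i$, and let $P$ be the sum of $p_u(X_i,a)$ over their rounds $u$. By (F1) and Markov's inequality, each of
\begin{equation}\label{eq:conc}
Y\le2P+H/2,\qquad P\le2Y+H
\end{equation}
fails with probability at most $e^{-H/2}\le T^{-6}$. There are at most $T^4$ choices of pair and interval, and $\sum_t\Mis_t(w_t)\le2T$ always. At an additive cost of $O(1)$, we may therefore assume that \eqref{eq:conc} always holds.

Fix $(i,a)$ and drop it from the notation. For its bonus atom $j$, let $v_t=1/\sigma_j^t$ and $D_t=2I_j+\gamma$, with $I_j$ taken in round $t$. Lemma~\ref{lem:prior} says that
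\begin{equation}\label{eq:v}
p_t/18\le v_t\le2p_t+D_t.
\end{equation}
Call $(t,z)$ \emph{stale} if, during the rounds in $(t-H\tau/z,t]$, the value $v$ has crossed one of the bands $[z/144,z/72]$ and $[24z,48z]$ from end to end. A crossing moves $\log v$ by $\log2$ inside the band. Each round belongs to at most $H\tau/z$ of these time intervals. Moreover, bands of the same kind have disjoint interiors for distinct $z$. Hence
\begin{equation}\label{eq:stale}
\sum_{(t,z)\text{ stale}}z=O(H\tau)\cdot\sum_t|\log v_t-\log v_{t-1}|.
\end{equation}

\emph{The floor is too high.} Suppose $w'_t=z/576>0$. Then $z$ is on, so \eqref{eq:conc} gives $P\ge H/4$ for the $z$-window. Some round $u$ of the window thus has $p_u\ge z/4$, and so $v_u\ge z/72$. If $(t,z)$ is not stale, then $z/144<v_t\le2p_t+D_t$, and hence $(w'_t-p_t/2)^+\le D_t$. If it is stale, we bound this term by $z$.

\emph{The floor is too low.} Suppose $p_t>10^6(w'_t+\gamma)$, and take the power of two $z$ with $864z\le p_t<1728z$. The contribution of round $t$ is $O(z)$. Also $z>576(w'_t+\gamma)$, so $z$ lies in $[\gamma,1]$ and is not on.

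The $z$-window has fewer than $H/z$ snapshots in at most $H\tau/z$ rounds. Over all $z$, these rounds contribute $O(H\tau\log T)$. In any other round, \eqref{eq:conc} gives $P<3H$. At least half of the window's rounds $u$ then have $p_u\le6z$, and so $v_u\le12z+D_u$. On the other hand, $v_t\ge48z$ by \eqref{eq:v}. Thus either $(t,z)$ is stale, or all these rounds have $D_u>12z$. In the second case,
\[
z\le\frac{2z^2}H\sum_{u\text{ in the $z$-window}}\ind{D_u>12z}.
\]
A snapshot stays in the $z$-window for at most $H\tau/z$ rounds. Summed over $t$ and $z$, the right side is therefore at most $2\tau\sum_u\sum_{z<D_u/12}z\le\tau\sum_uD_u$, where $u$ ranges over snapshot rounds.

Now sum over $(i,a)$ and divide by $m$. By \eqref{eq:stale}, the stale pairs contribute $O(H\tau\,\Move/m)$. In every round, $\frac1m\sum_{i,a}D_t\le2L/n+\eps$. Since there are at most $2T/\tau$ snapshots, the theorem follows. \qed

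\section{Lower Bound}

We now show that the logarithm in Theorem~\ref{thm:sampling} is necessary. Only the number of oracle calls is restricted. The learner may know $\mD$, compute without limit, and place arbitrary real costs on all contexts in a query.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge3$, $Q\ge1$ and $T$ be integers with $T\ge CKL$ and $L\ge C\ell\log(QT)$. Let $\mD$ be uniform on $\mX=[T^3]$. For every algorithm that makes at most $Q$ oracle calls, there are a class with $\log|\Pi|\le L$ and an oblivious adversary such that
\[
\E\,\Reg\ge c\sqrt{KTL\log\big(e+T/(KL)\big)}.
\]
This remains true if the oracle also returns a minimizing policy, with a suitable fixed tie-breaking order.
\end{theorem}

The decoys take their signs from the following set. Its existence, proved in Appendix~\ref{app:net}, is a variant of the tail lower bound of \citet{ms90} for Rademacher sums.

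\begin{lemma}\label{lem:net}
There is an absolute constant $C_0\ge1$ such that, for $d\ge\max\{1,\log|\mX|\}$, some set $\Omega\subseteq\{\pm1\}^{\mX}$ of size at most $e^{C_0d}$ has a convex hull that contains $\{y\in[-1,1]^{\mX}:\|y\|_2^2\le d\}$.
\end{lemma}

\subsection{The random instance}

\textbf{Parameters.} Let $d=L/(C_0+1)$, $\theta=8(C_0+1)$, $r=e^{-\theta}$ and $\beta=QT^{11}$. Put
\[
h=\Big\lfloor\frac{\log(T/(KL))}{4\theta}\Big\rfloor,\qquad T_0=\Big\lfloor\frac Th\Big\rfloor,\qquad K_0=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad G=\frac1{200}\sqrt{\frac{K_0d}{T_0}}.
\]
For $j\in[h]$ let $\mu_j=r^j$ and $\Delta_j=G/\mu_j$, and let $\mu_{h+1}=0$. Note that $G\le\eps\sqrt h/200$ and $\mu_h\ge\sqrt\eps$. For large $C$ it follows that
\[
h=\Theta(\ell),\qquad\Delta_j\le\tfrac18,\qquad\mu_jT_0\ge GT_0\ge1,\qquad d\ge25(h+2)\log\beta.
\]
Name the actions $0,\pm1,\dots,\pm K_0$. A spare action, if any, has the same cost as $0$ and is used by no policy, so we treat playing it as playing $0$.

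\textbf{The planted policy.} Independently for each context, draw a level $\Lambda(x)\in\{0,\dots,h\}$ with $\P[\Lambda(x)\ge j]=\mu_j$ for $j\in[h]$. Set $\pi^*(x)=0$ if $\Lambda(x)=0$. Otherwise let $\pi^*(x)$ be a uniform nonzero action. The \emph{label} of $x$ is $(\Lambda(x),\pi^*(x))$. For $j\in[h+1]$, let
\[
U_j=\{x:\Lambda(x)=0\text{ or }\Lambda(x)\ge j\}.
\]

\textbf{The decoys.} Let $\mathcal P_j$ be the conditional law of $(|\pi^*(x)|)_{x\in U_j}$ given $U_j$. Its coordinates are independent. Each is nonzero with probability $\mu_j/(1-r+\mu_j)\le2\mu_j$, and is then uniform on $[K_0]$.

Given the labels, independently for each $j\in[h+1]$, draw $M_j=\beta^{h+1-j}$ independent \emph{skeletons} from $\mathcal P_j$ and a uniform sign vector $\chi_j\in\{\pm1\}^{\mX}$. For $\kappa:U_j\to\{0,\dots,K_0\}$ and $\omega\in\Omega$, let
\[
\pi_{j,\kappa,\omega}(x)=\begin{cases}\kappa(x)\chi_j(x)\omega(x)&x\in U_j,\\ \pi^*(x)&x\notin U_j.\end{cases}
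\]
Layer $\Pi_j$ consists of these policies for the $M_j$ drawn skeletons and all $\omega\in\Omega$. In particular $\Pi_{h+1}=\{\pi^*\}$. The class $\Pi=\bigcup_j\Pi_j$ has size at most $2\beta^he^{C_0d}\le e^L$. The oracle breaks ties first by layer, preferring lower layers, and then by the indices of $\kappa$ and $\omega$.

\textbf{The costs.} There are $h$ phases of $T_0$ rounds. In phase $j$, a nonzero action $a$ at a context $x\in U_j$ has a Bernoulli cost with mean
\[
\tfrac12+\Delta_j-3\Delta_j\ind{\Lambda(x)=j}\big(\ind{a=\pi^*(x)}-\ind{a=-\pi^*(x)}\big).
\]
We call playing such an action an \emph{exploration}. All other costs, including those after the last phase, equal $1/2$. The costs of all rounds and contexts are drawn before play, independently given the labels.

\subsection{Proof of Theorem~\ref{thm:lower}}

We compare the real game with a \emph{simulated} game, in which contexts are drawn without replacement and time is divided into stages $1,\dots,h+1$. Stage $j\le h$ ends after the $\lceil\mu_jT_0\rceil$th exploration of phase $j$ or at the end of phase $j$, whichever comes first. During stage $j$, the simulated oracle optimizes over $\Pi_1\cup\dots\cup\Pi_j$ only.

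At any moment of stage $j\le h$, let $\mathcal H$ consist of the learner's random seed, its observations so far, the set $U_j$, the labels outside $U_j$, and the skeletons and sign vectors of layers $1,\dots,j$. Given $\mathcal H$, the following hold.
\begin{enumerate}
\item[(P1)] The labels on $U_j$ are independent, and $(\Lambda(x),|\pi^*(x)|)$ has its prior law given $x\in U_j$.
\item[(P2)] Given $(\Lambda(x),|\pi^*(x)|)$, the sign of a nonzero $\pi^*(x)$ is uniform, unless $\Lambda(x)=j$ and the learner played $\pm\pi^*(x)$ at $x$ in phase $j$. In that case the mean of the sign is at most $8\Delta_j$ in absolute value.
\item[(P3)] Given all labels, the skeletons and sign vectors of the later layers have their prior law.
\end{enumerate}
To see this, note that the oracle's answers, the learner's actions and the stage boundaries so far are functions of $\mathcal H$. The likelihood of the feedback is a product over contexts, each of which occurs at most once. The factor of $x\in U_j$ depends on its label only through the exceptional case of (P2). There it equals $y\pm3\Delta_j$ according to the sign, where $y\ge3/8$ is its value in all other cases. Averaging over the sign gives $y$, so Bayes' rule proves (P1) and (P2). The later layers have not been used, which gives (P3).

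\begin{lemma}\label{lem:hide}
With probability $1-O(1/T)$, every query of the simulated game receives the answer that the real oracle would give.
\end{lemma}

\begin{proof}
Write a query as the maximization of $f(\pi)=\sum_xf_x(\pi(x))$. The two oracles coincide in stage $h+1$, so fix a stage $j\le h$. Put $\Psi_f(\kappa)=\max_{\omega\in\Omega}f(\pi_{j,\kappa,\omega})$.

\emph{Step 1: the drawn skeletons beat most other skeletons.} Condition on $U_j$, the labels outside it, and $\chi_j$. The set $\{\kappa:\Psi_f(\kappa)>u\}$ is determined by the set of all maps $\pi:\mX\to[K]$ with $f(\pi)>u$. By (F4), there are at most $e^{T^9}$ such sets as $f$ and $u$ vary. So, except with probability $e^{-T^9}$, the $M_j$ skeletons meet every such set of $\mathcal P_j$-measure at least $2T^9/M_j$. This event is determined by $\mathcal H$, and we assume it from now on. It implies that, for every $f$,
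\begin{equation}\label{eq:skel}
\mathcal P_j\Big[\Psi_f(\kappa)>\max_{\Pi_j}f\Big]\le\frac{2T^9}{M_j}.
\end{equation}

\emph{Step 2: the law of a hidden decoy.} Condition on $\mathcal H$ at the time of a query $f$. Fix a layer $i>j$ and the index of one of its skeletons. The $|\Omega|$ policies built on that skeleton equal $\pi^*$ outside $U_j$. On $U_j$ they share the same absolute values, which we denote by $\kappa$. The vector $\kappa$ is obtained from $|\pi^*|$ by resampling the coordinates in $U_i$, so $\kappa\sim\mathcal P_j$ by (P1) and (P3).

Condition also on $\kappa$, and let $A$ be its support. The policy indexed by $\omega$ has a sign vector $\zeta^\omega=\zeta^{\rm old}+\zeta^{{\rm new},\omega}$ on $A$. The first part is supported on $A\setminus U_i$ and holds the signs of $\pi^*$. The second is supported on $A\cap U_i$ and holds the signs $\chi_i\omega$. Each part has independent coordinates. Those of $\zeta^{{\rm new},\omega}$ are symmetric, and are nonzero with probability $\mu_i/\mu_j\le r$.

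Let $v=\E\zeta^{\rm old}$. By (P2), $\|v\|_2^2\le64\Delta_j^2R$, where $R$ counts the explorations so far in phase $j$ that played $\pm\kappa(x)$ at their context $x$. Over the draw of $\kappa$, the count $R$ is binomial with mean at most
\[
2\mu_jT_0\cdot\frac{2\mu_j}{K_0}=\frac{10^{-4}d}{\Delta_j^2}.
\]
The Chernoff bound gives $\P[R\ge u]\le2^{-u}$ for $u\ge6\,\E R$. Taking $u=d/(1024\Delta_j^2)\ge d/16$, we find that $\|v\|_2^2\le d/16$ except with probability $2^{-d/16}$. Fix a $\kappa$ for which this bound holds.

\emph{Step 3: on the same skeleton, the signs of layer $j$ do at least as well.} Among policies that equal $\pi^*$ outside $U_j$ and have absolute values $\kappa$ on $U_j$, the objective is a constant plus $\ip g\zeta$. Here $\zeta$ is the sign vector and $g$ is a fixed vector supported on $A$. Let $E$ be the event
\[
\max_{\omega\in\Omega}\ip g{\zeta^\omega}>\max_{\omega\in\Omega}\ip g{\chi_j\omega},
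\]
whose right side is already fixed. Suppose $\P[E]=e^{-s}>0$. Let $\omega^*$ attain the left maximum, and set $y=\E[\zeta^{\omega^*}\mid E]$, extended by zero outside $A$. Then $y\in[-1,1]^{\mX}$, and $g$ separates $y$ from the convex hull of $\chi_j\Omega$. The body in Lemma~\ref{lem:net} is invariant under sign changes, so $\|y\|_2^2>d$.

By (F2), $\E[Y\mid E]\le s+\log\E e^Y$ for any random variable $Y$. First take $Y=\ip y{\zeta^{\rm old}-v}/4$. Hoeffding's lemma and $\|v\|_2\le\|y\|_2/4$ give
\[
\E\big[\ip y{\zeta^{\rm old}}\mid E\big]\le\ip yv+4s+\tfrac18\|y\|_2^2\le4s+\tfrac38\|y\|_2^2.
\]
Next take $Y=\theta\max_\omega\ip y{\zeta^{{\rm new},\omega}}$. Since $|y_x|\le1$ and $r=e^{-\theta}$,
\[
\log\E e^Y\le C_0d+r\sum_x\big(\cosh(\theta y_x)-1\big)\le C_0d+\|y\|_2^2\le\tfrac\theta8\|y\|_2^2.
\]
Hence $\E[\langle y,\zeta^{{\rm new},\omega^*}\rangle\mid E]\le s+\frac18\|y\|_2^2$. The two conditional expectations add up to $\|y\|_2^2$. It follows that $5s\ge\|y\|_2^2/2$, and so $\P[E]\le e^{-d/10}$.

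\emph{Step 4: union bound.} Outside $E$, all policies built on the fixed hidden skeleton have value at most $\Psi_f(\kappa)$. By \eqref{eq:skel} and Steps 2 and 3, one of them beats $\max_{\Pi_j}f$ with probability at most $2T^9/M_j+2e^{-d/25}$. The layers after $j$ have at most $2M_j/\beta\le\beta^h$ skeletons. So the two oracles differ on this query with probability at most
\[
\frac{4T^9}\beta+2\beta^he^{-d/25}\le\frac5{QT^2}.
\]
Summing over the $Q$ queries and adding the failure probabilities from Step 1 proves the lemma.
\end{proof}

A context repeats in the real game with probability at most $1/T$. By Lemma~\ref{lem:hide}, the two games can be coupled to agree with probability $1-O(1/T)$. Their expected regrets against $\pi^*$ thus differ by $O(1)$, and it suffices to study the simulated game.

Given the labels, the smallest mean cost in a round of phase $j$ is $\frac12-2\Delta_j\ind{\Lambda(x_t)=j}$. Measure mean costs by their excess over this value, which is never negative. The excess of $\pi^*$ is $\Delta_j\ind{\Lambda(x_t)>j}$, and its expectation is at most $rG$.

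Consider a round of phase $j$ that lies in stage $j$ and has $x_t\in U_j$. The context is new, so given the history and the chosen action, its label has the prior law conditioned on $x_t\in U_j$. The learner's conditional expected excess is therefore at least
\[
2\Delta_j(\mu_j-\mu_{j+1})+\Delta_j\ind{\text{it explores}}\ge G+\Delta_j\ind{\text{it explores}}.
\]
Let $T_j\le T_0$ count the rounds of phase $j$ with $x_t\in U_j$. Phase $j$ starts in stage $j$. If that stage lasts for the whole phase, these lower bounds sum to at least $GT_j$. If it ends earlier, the explorations alone contribute at least $\Delta_j\mu_jT_0=GT_0\ge GT_j$. As $\E T_j\ge(1-r)T_0$, the expected regret against $\pi^*$ in phase $j$ is at least $(1-2r)GT_0$.

Over all phases this gives $\Omega(h\sqrt{K_0dT_0})=\Omega(\sqrt{KTL\ell})$, which dominates the $O(1)$ coupling error when $C$ is large. By averaging, some fixed class and some fixed cost functions attain this bound. \qed

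\section{Conclusion}

For $K\ge3$ and $\log^2T\lesssim L\lesssim T/K$, the best regret of an oracle-efficient learner with sampling access is $\Theta(\sqrt{KTL\log(T/(KL))})$, for oblivious and adaptive adversaries alike. Against oblivious adversaries, the rate $\sqrt{KTL}\log T$ needs no access to the context distribution.

Several questions remain. Without sampling access, our upper and lower bounds differ by a logarithmic factor, and our compression argument does not cover adaptive adversaries. For those, the $T^{2/3}$ bound of \citet{buz26} remains the best that we know. Our lower bound leaves out $K=2$ and very small classes. We also do not know whether a $\sqrt T$ rate is possible with $O(K)$ oracle calls per round.

\appendix

\section{Proof of Theorem~\ref{thm:sampling}}\label{app:sampling}

If $\eps\sqrt\ell>1$, the claim follows from $\Reg\le T$. Otherwise draw a reservoir of size $m=T^3$ and run Algorithm~\ref{alg} with the direct floor and $n=L/(\eps\sqrt\ell)\in[L,m]$.

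For the analysis of round $t$, let $\tilde p$ be the empirical mixture of $T$ further leaders, drawn independently of $x_t$. At each context, $\E\|\tilde p-p_t\|_1\le\eps$. The value of $\phi$ is nonincreasing in the floor. Any action with $\hat p_t<\tilde p/2$ at $x_t$ has $p_t\le2|\hat p_t-p_t|+|\tilde p-p_t|$. Hence, with norms taken at $x_t$,
\[
\err_t(x_t,\hat p_t)\le\err_t(x_t,\tilde p/2)+3\|\hat p_t-p_t\|_1+\|\tilde p-p_t\|_1.
\]
By \eqref{eq:phat} and the independence of $x_t$,
\[
\E\,\err_t(x_t,\hat p_t)\le7\,\E\,\E_{x\sim\mD}\,\err_t(x,\tilde p/2)+4\eps.
\]

We apply Theorem~\ref{thm:transfer} to $w=\tilde p/2$. Each summand of $\Mis_t(w)$ is at most $3|\tilde p-p_t|$, so $\E\,\Mis_t(w)\le3\eps$. Each $\hat c_u$ has at most $K(T+1)+1$ possible values, and $\tilde p$ has at most $e^{TL}$. So $(S_{t-1},w)$ lies in a family that depends only on $x_{1:t-1}$, whatever the adversary does. For this family $d=O(T(L+\log T))$, and thus $d/m=O(\eps)$. Theorem~\ref{thm:admis} now gives
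\[
\E\,\Reg=O\big(nK\ell+TL/n+\eps T\big)=O(\sqrt{KTL\ell}).
\]
Lemma~\ref{lem:effic} gives oracle efficiency. \qed

\section{Proof of Theorem~\ref{thm:nosampling}}\label{app:nosampling}

First suppose that a reservoir of size $m=T$ is given. Let $C_1\ge1$ be a large absolute constant, and let $c_0>0$ be sufficiently small in terms of $C_1$. If $\eps\log(2T)\ge c_0$, any play satisfies the bound. Otherwise $\gamma T=L/\eps\ge H$, and we run Algorithm~\ref{alg} with the snapshot floor and
\[
\tau=\lceil\gamma T/H\rceil,\qquad n=C_1H\tau\in[C_1\gamma T,\,2C_1\gamma T]\subseteq[L,m].
\]

Every list $\lambda$ of $\lceil T/\tau\rceil$ policies, used as the snapshots, defines floors $w_t^\lambda$. There are at most $e^d$ lists, where $d=L\lceil T/\tau\rceil=O(\eps T\log T)$. At the end of the run, choose a list $\lambda^*$ that is consistent with all evaluations of the actual snapshots. Then $w_t^{\lambda^*}$ agrees with the algorithm's floor at $x_t$ and on the reservoir.

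For each fixed $\lambda$, the function $\err_t(\cdot,w_t^\lambda)$, formed with the actual score and scales, is determined before $x_t$ is drawn. Applying (F1) to half of this function, and taking the maximum over $\lambda$, gives
\[
\E\sum_t\err_t(x_t,w_t)\le2\,\E\sum_t\E_{x\sim\mD}\,\err_t(x,w_t^{\lambda^*})+2d.
\]

The cost functions are fixed. So by \eqref{eq:est}, every score is determined by $\lambda^*$, the contexts $x_{1:T}$, and the two uniform variables of each round. These contexts and variables are independent of the reservoir. Letting the list vary therefore produces a family of at most $e^d$ pairs that is independent of the reservoir and contains $(S_{t-1},w_t^{\lambda^*})$. Theorems~\ref{thm:admis}, \ref{thm:transfer} and~\ref{thm:track} now give
\[
\E\,\Reg\le C_2\Big(nK\log T+\frac{TL}n+\eps T+d\Big)+\frac{C_2H\tau-n}m\,\E\,\Move,
\]
where the absolute constant $C_2\ge1$ does not depend on $C_1$. With $C_1=C_2$ the last term vanishes, and the rest is $O(\sqrt{KTL}\log T)$.

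To obtain the reservoir, play arbitrarily in round $1$. For $k=0,1,\dots$, start a new copy of the above strategy on rounds $2^k+1,\dots,2^{k+1}$, with horizon $2^k$ and reservoir $x_1,\dots,x_{2^k}$. For the analysis, pad the last epoch with zero costs. The total regret is at most one plus the sum of the regrets of the epochs, and their bounds sum to $O(\sqrt{KTL}\log(2T))$. \qed

\section{Proof of Lemma~\ref{lem:effic}}\label{app:effic}

\emph{Range of the relaxation.} Each policy is affected by $2m$ atoms, of which $2n$ are active on average. By (F1), the maximum of this count over $\Pi$ has mean at most $4n+L\le5n$. The initial scales lie in $[K,2K]$, so
\[
\Rel(0,\sigma^0)\le10nK+10nK\log(1/\eps)=O(nK\ell).
\]
The barrier is nonnegative and each $\xi_j$ has nonnegative mean. Hence $\Rel(S,\sigma)\ge\max_\pi S(\pi)$.

\emph{Descent.} Fix $j=(i,a,\cdot)$. Let $g(y)$ be the probability that $W(X_i)=a$ when $\xi_j$ is set to $y$. It is a subgradient of the expected maximum, viewed as a convex function of $y$. Therefore
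\[
\frac{\partial\Rel}{\partial\log\sigma_j}=\rho(\sigma_j\alpha_j-5),\qquad \sigma_j\alpha_j=\frac1{\sigma_j}\int_0^{\sigma_j}y\,\tilde g(y)\,dy.
\]
Here $\tilde g(y)=g(y)$ for a bonus atom, and $\tilde g(y)=(g(y)-g(-y))/2$ for a smoothing atom. In both cases $\tilde g\in[0,1]$, so $\sigma_j\alpha_j$ is $(1/\gamma)$-Lipschitz in $\log\sigma_j$. It thus changes by at most $1$ during a step. With accurate estimates, it stays at most $4$ along an upward step and at least $6$ along a downward step. Either step lowers $\Rel$ by at least $\rho\gamma$. When no step applies, \eqref{eq:bal} holds.

\emph{Number of samples.} Score updates never raise $\Rel$, and $\Rel\ge-T/\gamma$. An accurate run therefore has $O((nK\ell+T/\gamma)/(\rho\gamma))$ steps. We impose this polynomial bound as a cap, after which the scales are frozen. Each estimate averages variables in $[-1/\gamma,1/\gamma]$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-1/T$.

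\emph{Use of the oracle.} One call computes $\max V$. Adding $\ind{\pi(x)=a}$ to $V$ raises the maximum by exactly $1$ if and only if some maximizer plays $a$ at $x$. So $K+1$ calls find the smallest such $a$. If we keep the added term, the new maximizers are exactly the old ones that play $a$ at $x$. Doing this for $X_1,\dots,X_m$ in turn gives the leader's actions on the reservoir. For a snapshot, we store the resulting query and continue in the same way at each later context. All answers are consistent with any policy that remains a maximizer at the end. \qed

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Define $I_j=\rho^{-1}\big(I(B_j;W)+I(Z_j;W\mid B)\big)$, where $I$ denotes mutual information. By independence and the chain rule,
\[
\rho\sum_jI_j\le I(B;W)+I(Z;W\mid B)=I(B,Z;W)\le L.
\]

(a) Let $p^+=\P_V[W(X_i)=a\mid B_j=1]$. Data processing and (F2) give $I(B_j;W)\ge\rho(\sqrt{p^+}-\sqrt p)^2$. Hence $\alpha_j\le p^+\le2p+2I_j$, and \eqref{eq:bal} gives the claim.

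(b) The function $g$ of Appendix~\ref{app:effic} is nondecreasing and $Z_j\ge0$, so $p^+\ge p$. Chebyshev's association inequality gives $\alpha_j=\E[Z_jg(\sigma_jZ_j)]\ge p^+/2$. Thus $p\le2\alpha_j\le18/\sigma_j$.

(c) Call the probability in question $P$. Since $P\le p$, we may assume $I_j\le p$, and then $p^+\le4p$.

Condition on the activations $B_{-j}$ of the other atoms. For each $\pi$ with $\pi(X_i)=a$, let $r_\pi(z)$ be the probability that $W=\pi$ when $\xi_j$ is set to $\sigma_jz$. This function is nondecreasing. The set of $(z,Z_{-j})$ on which $\pi$ wins is an intersection of half-spaces, and $Z_{-j}$ is uniform on a box. So $r_\pi$ is log-concave by (F3). Put
\[
\bar r_\pi=\E\,r_\pi(Z_j),\qquad h_\pi=\E\Big(\sqrt{r_\pi(Z_j)}-\sqrt{\bar r_\pi}\Big)^2.
\]
Below, $\E\sum_\pi$ sums over these policies and averages over $B_{-j}$. Applying (F2) to $I(Z_j;W\mid B)$ gives $\E\sum_\pi h_\pi\le I_j$. Since $Z_j$ is centered and $|Z_j|\le1$, Cauchy--Schwarz gives
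\begin{equation}\label{eq:alpha}
\alpha_j\le\E\sum_\pi\E|r_\pi(Z_j)-\bar r_\pi|\le\E\sum_\pi2\sqrt{\bar r_\pi h_\pi}\le2\sqrt{p^+I_j}\le4\sqrt{pI_j}.
\end{equation}

Let $u=2b/\sigma_j$. We claim that
\begin{equation}\label{eq:P}
P\le p\min\{u,1\}^2+64I_j.
\end{equation}
This is clear for $u\ge1$, so let $u<1$. On the event defining $P$, setting $\xi_j=-b$ changes the leader. Therefore
\[
P\le(1-\rho)\,\E\sum_\pi\big(r_\pi(0)-r_\pi(-u/2)\big),\qquad\text{while}\qquad(1-\rho)\,\E\sum_\pi r_\pi(0)\le p.
\]
For a policy with $r_\pi(0)>0$, let $\delta=1-r_\pi(-1/2)/r_\pi(0)$. Log-concavity gives
\[
1-\frac{r_\pi(-u/2)}{r_\pi(0)}\le1-(1-\delta)^u\le u\delta+\delta^2\le u^2+2\delta^2.
\]
The middle inequality holds because the power series of $1-(1-\delta)^u$ has linear coefficient $u$ and nonnegative coefficients that sum to one.

The events $Z_j\ge0$ and $Z_j\le-1/2$ have probabilities $1/2$ and $1/4$. By monotonicity,
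\[
h_\pi\ge\mathrm{Var}\sqrt{r_\pi(Z_j)}\ge\tfrac18\Big(\sqrt{r_\pi(0)}-\sqrt{r_\pi(-1/2)}\Big)^2\ge\tfrac1{32}r_\pi(0)\delta^2.
\]
Summing over policies proves \eqref{eq:P}.

If $\sigma_j=1/\gamma$, the first term of \eqref{eq:P} is at most $pu=2bp\gamma=O(\gamma)$. Otherwise \eqref{eq:bal} and \eqref{eq:alpha} give $u\le2b\alpha_j\le8b\sqrt{pI_j}$. The first term is then at most $64(bp)^2I_j=O(I_j)$. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Fix $g\in\mathbb R^{\mX}$ and $y\in[-1,1]^{\mX}$ with $\|y\|_2^2\le d$. Let $F=\{\omega\in\{\pm1\}^{\mX}:\ip g\omega\ge\ip gy\}$. We first show that $F$ has uniform measure at least $e^{-60d}$.

Define $y'$ by replacing each coordinate with $|y_x|>1/2$ by the sign of $g_x$, chosen arbitrarily in $\{\pm1\}$ if $g_x=0$. Then $\ip g{y'}\ge\ip gy$ and $\|y'\|_2^2\le4d$. Let $\nu$ be the product law on signs with mean $y'$. Its relative entropy with respect to the uniform law is at most $\|y'\|_2^2\le4d$.

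Under $\nu$, each variable $\omega_x-y'_x$ either vanishes, or has variance at least $3/4$ and magnitude at most $3/2$. So $Y=\ip g{\omega-y'}$ is centered and satisfies $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives $\E(Y)^+=\frac12\E|Y|\ge\sqrt{\E Y^2/12}$. By Cauchy--Schwarz, $\nu(F)\ge\nu[Y\ge0]\ge1/12$. If $u$ is the uniform measure of $F$, data processing gives $\frac1{12}\log(1/u)\le4d+\log2$. Hence $u\ge e^{-60d}$.

By (F4), there are at most $e^{O(|\mX|^2)}$ distinct sets $F$. A sample $\Omega$ of $O(|\mX|^2)e^{60d}\le e^{C_0d}$ uniform sign vectors therefore meets all of them with positive probability. For such a sample, no linear function separates any of the vectors $y$ from $\Omega$. So every such $y$ lies in the convex hull of $\Omega$. \qed

\end{document}
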